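# ON THE NUMBER OF LIMITS NEEDED BY RESOLVENT SPLITTING ALGORITHMS WITHOUT A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that see maximal monotone operators only through their resolvents are studied in separable real Hilbert spaces of dimension at least three. No such algorithm, deterministic or randomized, converges on all solvable problems to the nearest zero of a sum of two operators, or to any other zero determined by the zero set alone. Two successive limits always reach the nearest point of the closure of that set. For a sum of two convex functions, no algorithm converges to a minimizer on all solvable problems. Convergence is possible on a class described by moduli of the quadratic penalty gap if and only if these moduli have a common asymptotic majorant tending to zero. In infinite dimensions, the problems with a unique minimizer and one bounded domain are all solved weakly by a single algorithm, but no algorithm solves all of them strongly.

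2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C25, 90C60.

*Key words and phrases.* Constraint qualification; Monotone operator; Splitting algorithm; Strong convergence; Zero point.

## 1. Introduction

Throughout this paper, $H$ is a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $x_1\in H$ is a fixed reference point. For a nonempty closed convex set $Q$, the metric projection onto $Q$ is written $P_Q$, and the distance to $Q$ is written $d(\cdot,Q)$.

Let $C\subset H$ be nonempty, closed and convex, and let $F:C\times C\to\mathbb R$. The equilibrium problem [8] reads

$$\text{Find } x\in C \text{ such that } F(x,y)\ge 0,\quad \forall y\in C. \tag{1}$$

Its solution set is $Sol(F)$. The second problem of interest is the inclusion

$$0\in (A+B)x, \tag{2}$$

where $A$ and $B$ are maximal monotone. A splitting algorithm treats (2) through the separate resolvents of $A$ and $B$. The model case is the minimization of a sum $f+g$ of convex functions, with $A=\partial f$ and $B=\partial g$.

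Cho [12] combined the two problems into the search for a point of

$$\Phi:=Sol(F)\cap\bigcap_{m=1}^N (A_m+B_m)^{-1}(0), \tag{3}$$

and proposed a shrinking projection algorithm [23] with limit $P_\Phi x_1$. The problem is posed there for arbitrary maximal monotone pairs, but the algorithm is designed for inverse-strongly monotone $A_m$. This raises the question of what any algorithm can achieve when nothing is assumed about how the two operators fit together.

If (2) is solvable, the Douglas–Rachford method finds a solution weakly [18, 22]. Norm convergence can fail for this and other classical methods [10, 11, 17], but that defect can be repaired [6]. In particular, Alotaibi, Combettes and Shahzad [1] obtain strong convergence to the projection of a primal-dual point onto the Kuhn–Tucker set. The primal part of this limit is the nearest zero when the Kuhn–Tucker set is a product, as it is for paramonotone operators [5]. In general it depends on the multipliers.

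A minimizer of $f+g$ solves (2) only if a Lagrange multiplier exists. Without multipliers, Ryu, Liu and Yin [20] proved approximate feasibility and optimality of the Douglas–Rachford iterates under strong duality. Penalty methods converge under additional growth or summability conditions; see, e.g., [3]. The related negative results known to us concern particular methods [9] or guarantees within a bounded number of steps [25]. They leave open whether a better algorithm converges in all cases.

We show that none does. Let $\dim H\ge3$.

* No splitting algorithm converges to the nearest solution of (2) on all solvable problems. The same holds for every rule that selects a solution from the solution set alone (Theorem 3.1).
* Two successive limits of a shrinking projection algorithm give $P_{\overline\Phi}x_1$ whenever $\Phi\ne\emptyset$ and $F$ satisfies the usual conditions. One limit suffices if all the sums are maximal monotone (Theorem 3.2).
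* No splitting algorithm converges to a minimizer of $f+g$ on all solvable problems, whichever minimizer it aims at. Among the qualification conditions expressed by moduli of the quadratic penalty gap, we characterize those that make convergence possible (Theorems 3.3 and 3.4).
* If $\dim H=\infty$, the problems with a unique minimizer and bounded $\operatorname{dom}g$ can all be solved weakly by one algorithm, while no algorithm solves them all strongly (Corollary 3.5). For this class there is therefore no weak-to-strong principle of any kind.

The negative results allow randomization, exact arithmetic, unlimited memory and arbitrary resolvent parameters. They hold even if one operator is the normal cone of a known hyperplane. The bad problem depends on the algorithm.

Counting successive limits is the idea behind the solvability complexity index [16]. Our diagonal argument is of the type used by Gold [15], applied to local oracles as in [19]. The need for a priori information is analogous to Bakushinskii's theorem on regularization with an unknown noise level [4]. The positive results are assembled from known tools [1, 2, 14, 23] and are included to show that the negative ones are sharp.

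Section 2 contains the definitions and lemmas. The theorems are proved in Section 3, which ends with a consequence for variational inequalities.

## 2. Preliminaries

The following facts can be found in [7]. A monotone operator $A:H\to2^H$ is maximal if and only if $I+\lambda A$ is onto for some, and then every, $\lambda>0$. In that case $Res^A_\lambda=(I+\lambda A)^{-1}$ is firmly nonexpansive, and $Res^A_\lambda z$ is continuous in $(\lambda,z)$. Every firmly nonexpansive mapping on $H$ is $Res^A_1$ for some maximal monotone $A$. By a *convex function* we mean a proper lower semicontinuous one. The indicator function of a set $V$ is $\iota_V$, and $N_V=\partial\iota_V$.

The bifunction $F$ is subject to the usual conditions:

(R1) $F$ vanishes on the diagonal;

(R2) $F(x,y)+F(y,x)\le0$;

(R3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(R4) $F(x,\cdot)$ is convex and lower semicontinuous.

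**Lemma 2.1.** [8, 13] *Under (R1)–(R4), for each $x\in H$ there is exactly one $z=Res^Fx\in C$ with $F(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $Res^F$ is firmly nonexpansive, and its fixed point set is $Sol(F)$.*

**Lemma 2.2.** *Let $Q$ be nonempty, closed and convex. If $\limsup\|z_n-x_1\|\le d(x_1,Q)$ and all weak cluster points of $\{z_n\}$ lie in $Q$, then $z_n\to P_Qx_1$ in norm.*

*Proof.* By weak lower semicontinuity of the norm, $P_Qx_1$ is the only weak cluster point. So $z_n-x_1$ converges weakly to $P_Qx_1-x_1$, and the norms converge as well. □

A *splitting algorithm* first draws a random seed whose law does not depend on the problem. At step $n$ it selects one of the operators, a number $\lambda>0$ and a point $z\in H$. It is told the value of the corresponding resolvent at $z$, and then announces an output $X_n\in H$. The selections and outputs are arbitrary measurable functions of the seed and of the answers received so far. In minimization problems, it may also ask for the value of $f$ or $g$ at any point. Methods with finite inner loops are covered by repeating the last output. Convergence in probability always refers to the norm.

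We say that *two limits suffice* for a task if there are points $X_{k,n}$, each computed from finitely many answers, such that $\lim_k\lim_nX_{k,n}$ exists in norm and is a required point.

Let $f$ and $g$ be convex functions such that $f+g$ attains a finite minimum, and let $S$ be the set of minimizers. The *penalty gap* is

$$\Delta(\mu):=\min(f+g)-\inf_{x,y\in H}\Big\{g(x)+f(y)+\frac{\|x-y\|^2}{2\mu}\Big\},\qquad 0<\mu\le1 .$$

A vector $u$ is a *multiplier* if $u\in\partial f(p)$ and $-u\in\partial g(p)$ for some $p$. Adding the two subgradient inequalities shows that $p\in S$, that the same inclusions hold at every point of $S$, and that

$$\Delta(\mu)\le \mu\|u\|^2/2. \tag{4}$$

A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(\mu)/\mu$ is nonincreasing. The symbol $O$, applied to functions of $\mu$, refers to $\mu\downarrow0$. A family $\mathcal M$ of moduli is *dominated* if there is a positive function $\omega^*$ with $\omega^*(0+)=0$ such that $\omega=O(\omega^*)$ for every $\omega\in\mathcal M$.

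For instance, the Hölder moduli are dominated by $1/\log(2/\mu)$. The family of all moduli is not dominated. Indeed, if $\mu_i\downarrow0$ and $\omega^*(\mu_i)\le4^{-i}$, then the modulus $\sum_i2^{-i}\min\{1,\mu/\mu_i\}$ is not $O(\omega^*)$.

For positive integers $k$ and $n$, the mapping

$$T_{k,n}x:=Res^{\partial g}_{k/(kn+1)}\Big(\frac{kn\,Res^{\partial f}_{1/n}x+x_1}{kn+1}\Big)$$

is a contraction with ratio $kn/(kn+1)$. Iterating it from $x_1$ and stopping by Banach's a posteriori estimate gives a point $v_{k,n}$ within $1/n$ of its fixed point. The next lemma is a version of classical facts on Tikhonov regularization; see, e.g., [2].

**Lemma 2.3.** *Let $f$, $g$ and $S$ be as above.*

(a) *$\lim_k\lim_nv_{k,n}=P_Sx_1$ in norm.*

(b) *If $k_n\to\infty$ and $k_n\Delta(1/n)\to0$, then $v_{k_n,n}\to P_Sx_1$ in norm.*

(c) *If $\operatorname{dom}g$ is bounded, then $\{v_{n,n}\}$ is bounded and its weak cluster points lie in $S$.*

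*Proof.* It suffices to treat the fixed point $\xi=\xi_{k,n}$ of $T_{k,n}$. Put $\eta=Res^{\partial f}_{1/n}\xi$. The fixed point equation is the optimality condition for $(\xi,\eta)$ to minimize the left side of the following inequality, which therefore holds for all $v\in H$:

$$g(\xi)+f(\eta)+\frac n2\|\xi-\eta\|^2+\frac{\|\xi-x_1\|^2}{2k}\le (f+g)(v)+\frac{\|v-x_1\|^2}{2k}. \tag{5}$$

Since $f$ and $g$ have continuous affine minorants, there is a constant $c$ with

$$g(\xi)+f(\eta)\ge-c(1+\|\xi\|+\|\xi-\eta\|).$$

Hence $\xi-\eta\to0$ whenever $n\to\infty$ and $\xi$ stays bounded. Moreover, $\xi$ does stay bounded when $k$ is fixed.

For (a), fix $k$ and let $v=\xi_k$ be the unique minimizer of the right side of (5). By weak lower semicontinuity, $\xi$ and $\eta$ converge weakly to $\xi_k$ as $n\to\infty$. Then (5) gives $\limsup_n\|\xi-x_1\|\le\|\xi_k-x_1\|$, so $\xi\to\xi_k$ in norm. Comparing $\xi_k$ with $P_Sx_1$ gives $\|\xi_k-x_1\|\le d(x_1,S)$ and $(f+g)(\xi_k)\to\min(f+g)$. Lemma 2.2 yields (a).

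Now take $v=P_Sx_1$. If $k,n\to\infty$ and $\xi$ stays bounded, (5) shows that the weak cluster points of $\xi$ lie in $S$. This proves (c), because $\xi\in\operatorname{dom}g$. Inequality (5) also gives

$$\|\xi-x_1\|^2\le d(x_1,S)^2+2k\Delta(1/n),$$

and (b) follows from Lemma 2.2. □

We now prepare the negative results. Their purpose is to keep the algorithm from ever confirming that a point is an exact solution, so that the solution set can still be changed at any finite time.

For an irrational $\tau\in(0,1)$ and $i\ge0$, let $I_i(\tau)$ be the closed dyadic interval of length $2^{-i}$ that contains $\tau$. Put

$$h_\tau(r):=\sup_{i\ge0}2^{-i}d(r,I_i(\tau)),\qquad r\in\mathbb R .$$

This function is convex and continuous, and it vanishes only at $\tau$. On $I_i(\tau)$, which is a neighborhood of $\tau$, it is at most $2^{-i}|r-\tau|$. Therefore

$$h_\tau(r)=o(|r-\tau|)\quad\text{as } r\to\tau. \tag{6}$$

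The terms of index greater than $i$ are at most $2^{-i}(|r|+1)$, and the remaining terms depend only on $I_i(\tau)$. Therefore

$$h_\tau(r)>2^{-i}(|r|+1)\ \Longrightarrow\ h_{\tau'}=h_\tau \text{ near } r \text{ for all irrational }\tau'\in I_i(\tau). \tag{7}$$

Let $E$ be a separable Hilbert space. Fix a *nest*, that is, closed convex sets $K_1\supset K_2\supset\cdots$ in $E$ with $K_\infty:=\bigcap_jK_j\ne\emptyset$. A *test function* with parameter $\tau$ is a function

$$G(e,r)=\max\Big\{h_\tau(r),\ \sup_{j\in J}c_j\,d(e,K_j)\Big\},\qquad (e,r)\in E\times\mathbb R, \tag{8}$$

where $J$ is a nonempty set of positive integers and the $c_j\in(0,1]$ are rational. It is *of finite type* if $J$ is finite. Every test function is convex, continuous and nonnegative, and its zero set is $K_{\sup J}\times\{\tau\}$. Moreover,

$$G(e,r)=\max\{h_\tau(r),G(e,\tau)\}. \tag{9}$$

Consider an oracle that answers queries about a test function $G$. Suppose that each query specifies a real number $\rho$. Suppose also that each answer has an associated *level* $r\in\mathbb R$ and *radius* $R>0$, which are used only in the analysis. The oracle is *local* if, for each $G$, the answer, level and radius are Borel functions of the query, and the following hold.

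(O1) If $\rho\ne\tau$, then $r\ne\tau$.

(O2) The answer is the same for every test function that agrees with $G$ on $\{\|e\|\le R\}\times U$ for some neighborhood $U$ of $r$.

Algorithms for such an oracle are defined in the same way as splitting algorithms. A query whose answer does not depend on $G$ is accommodated by taking $\rho=r=0$ and $R=1$.

**Lemma 2.4.** *Fix a nest, a local oracle and an algorithm. For all but countably many irrational $\tau\in(0,1)$, the following holds.*

*Suppose that there are points $p_j$ such that $X_n\to p_{\max J}$ in probability for every test function of finite type with parameter $\tau$. Then there are rationals $1=\varepsilon_0\ge\varepsilon_1\ge\cdots>0$ and integers $n_1<n_2<\cdots$ with the property below.*

*Let $J$ be any infinite set of positive integers, and let $j^-$ denote the predecessor of $j\in J$ in $J\cup\{0\}$. For the test function $G_J$ with coefficients $c_j=\varepsilon_{j^-}$,*

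$$\|X_{n_j}-p_j\|\to0\quad\text{almost surely as } j\to\infty \text{ in } J .$$

*Proof.* We first show that the algorithm almost surely never hits $\tau$. Fix a finite set $J$ and its coefficients, and write $G^\tau$ for the function (8). Let $\mathcal E_{n,i}(\tau)$ be the event that, in the run on $G^\tau$, the $n$th query has $\rho=\tau$ and the levels of all earlier answers satisfy $h_\tau(r)>2^{-i}(|r|+1)$.

Let $\tau'\in I_i(\tau)$ be irrational and different from $\tau$. On $\mathcal E_{n,i}(\tau)$, it follows inductively from (7) and (O2) that the runs on $G^\tau$ and $G^{\tau'}$ receive the same first $n-1$ answers. Hence they make the same $n$th query, which has $\rho=\tau\ne\tau'$. So $\mathcal E_{n,i}(\tau)$ and $\mathcal E_{n,i}(\tau')$ are disjoint.

Within each dyadic interval of length $2^{-i}$, only countably many of these pairwise disjoint events can have positive probability. There are countably many choices of $n$, $i$, $J$ and the coefficients. Thus all the events $\mathcal E_{n,i}(\tau)$ are null for every $\tau$ outside a countable set. Fix such a $\tau$.

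If the $n$th query is the first one with $\rho=\tau$, then the earlier levels differ from $\tau$ by (O1), so $\mathcal E_{n,i}(\tau)$ occurs for large $i$. Consequently, in the run on any test function of finite type with parameter $\tau$, almost surely every level satisfies $h_\tau(r)>0$.

Next, we choose $n_j$ and $\varepsilon_j$ by induction. Fix $e_*\in K_\infty$, and suppose that $\varepsilon_0,\dots,\varepsilon_{j-1}$ are known. There are finitely many sets $J'$ with $\max J'=j$. For each of them, the test function $G_{J'}$ with coefficients $c_i=\varepsilon_{i^-}$ is already defined. Choose $n_j$, larger than its predecessors, so that in each of the corresponding runs

$$\Pr\big(\|X_{n_j}-p_j\|>2^{-j}\big)\le2^{-j}.$$

Then choose a rational $\varepsilon_j\in(0,\varepsilon_{j-1}]$ so small that in each of these runs, with probability at least $1-2^{-j}$, the first $n_j$ answers all satisfy

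$$h_\tau(r)>\varepsilon_j(R+\|e_*\|). \tag{10}$$

This is possible by the first part of the proof.

Let $J$ be infinite, let $j\in J$, and put $J'=J\cap[1,j]$. Every term of $G_J$ that is absent from $G_{J'}$ is at most $\varepsilon_j(\|e\|+\|e_*\|)$. So (10) implies $G_J=G_{J'}$ on $\{\|e\|\le R\}\times U$ for a neighborhood $U$ of $r$. By (O2), the runs on $G_J$ and $G_{J'}$ agree up to step $n_j$ with probability at least $1-2^{-j}$. In the run on $G_J$, therefore,

$$\Pr\big(\|X_{n_j}-p_j\|>2^{-j}\big)\le2^{1-j}.$$

The Borel–Cantelli lemma completes the proof. □

## 3. Main results

In Theorems 3.1 and 3.3, $V$ is a fixed closed hyperplane through the origin, known to the algorithm. We use orthogonal coordinates

$$H=Y\times\mathbb R\times\mathbb R\ni(y,t,r),\qquad V=\{t=0\},$$

and fix a unit vector $y_0\in Y$. Test functions are taken over $E=Y\times\mathbb R\ni(y,u)$. Segments are allowed to reduce to points.

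**Theorem 3.1.** *Let $\dim H\ge3$. Let $\Gamma$ be any rule that assigns to each compact segment $Z\subset H$ a point $\Gamma(Z)\in Z$. For every splitting algorithm, there is a maximal monotone operator $A$ such that $Z=(A+N_V)^{-1}(0)$ is a nonempty compact segment and $X_n$ does not converge in probability to $\Gamma(Z)$.*

*Proof.* For a test function $G$, let $A$ be the partial inverse [21] of $\partial G$ defined by

$$(y^*,u,r^*)\in A(y,t,r)\iff (y^*,t,r^*)\in\partial G(y,u,r).$$

Exchanging $t$ and $u$ does not change the duality product, so $A$ is monotone. Given $\lambda>0$ and $(a,b,\rho)\in H$, let $(y,u,r)$ be the unique minimizer of

$$2\lambda G(y,u,r)+\|y-a\|^2+(\lambda u-b)^2+(r-\rho)^2 .$$

Its optimality condition is

$$\Big(\frac{a-y}{\lambda},\ b-\lambda u,\ \frac{\rho-r}{\lambda}\Big)\in\partial G(y,u,r). \tag{11}$$

This says that $(a,b,\rho)\in(I+\lambda A)(y,b-\lambda u,r)$. Hence $A$ is maximal monotone and $Res^A_\lambda(a,b,\rho)=(y,b-\lambda u,r)$.

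These resolvents form a local oracle, with level $r$ and radius $\|(y,u)\|+1$. Indeed, by (6) and (9), every subgradient of $G$ at a point with $r=\tau$ has last coordinate zero. So (11) gives (O1). Condition (O2) holds because local minimizers of convex functions are global.

On $V$, the normal cone is $\{0\}\times\mathbb R\times\{0\}$. Thus $(y,t,r)$ is a zero of $A+N_V$ exactly when $t=0$ and $0\in\partial G(y,u,r)$ for some $u$. That is,

$$(A+N_V)^{-1}(0)=\{(y,0,\tau):(y,u)\in K_{\sup J}\text{ for some }u\}. \tag{12}$$

Consider the two nests

$$K_j=\{(sy_0,u):0\le s\le1,\ u\ge j|s-s_0|\},\qquad s_0\in\{0,1\},$$

and choose $\tau$ so that Lemma 2.4 applies to both. By (12), every test function of finite type gives the same zero set

$$Z_\tau=\{(sy_0,0,\tau):0\le s\le1\}.$$

An infinite $J$ gives the single zero $(s_0y_0,0,\tau)$. Put $p=\Gamma(Z_\tau)$, and choose $s_0$ so that $(s_0y_0,0,\tau)\ne p$.

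If the algorithm fails to converge in probability to $p$ for some test function of finite type, we are done. Otherwise, apply Lemma 2.4 with $p_j=p$ and with $J$ the set of all positive integers. It produces an operator whose only zero differs from $p$, although $X_{n_j}\to p$ almost surely. □

The theorem covers the nearest point $\Gamma(Z)=P_Zx_1$, the limit of a viscosity method, and the midpoint. The limit of an always convergent splitting algorithm thus cannot be a function of the solution set alone. Taking $N=1$, $C=H$ and $F=0$ shows that one limit does not suffice to compute $P_\Phi x_1$ in (3).

The next theorem shows that two limits do. It uses the half-spaces of projective splitting [1, 14], with a weight on the multipliers that tends to zero.

**Theorem 3.2.** *Let $F$ satisfy (R1)–(R4), let $A_m$ and $B_m$ be maximal monotone for $1\le m\le N$, and assume that $\Phi\ne\emptyset$. Let $A_0$ be the maximal monotone operator with $Res_1^{A_0}=Res^F$, and let $B_0=0$. For each positive integer $k$, let $P^k$ denote projection in $H\times H^{N+1}$ with respect to the norm*

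$$\|(x,u)\|_k^2=\|x\|^2+\frac1k\sum_{m=0}^N\|u^m\|^2,$$

*and define*

$$\begin{cases}
u_1=0,\quad C_1=H\times H^{N+1},\\
y_n^m=Res_1^{A_m}(x_n+u_n^m),\quad a_n^m=x_n+u_n^m-y_n^m,\\
z_n^m=Res_1^{B_m}(x_n-u_n^m),\quad b_n^m=x_n-u_n^m-z_n^m,\\
\varphi_n(x,u)=\sum_{m=0}^N\big(\langle y_n^m-x,a_n^m-u^m\rangle+\langle z_n^m-x,b_n^m+u^m\rangle\big),\\
C_{n+1}=\{w\in C_n:\varphi_n(w)\ge0\},\\
(x_{n+1},u_{n+1})=P^k_{C_{n+1}}(x_1,0).
\end{cases}$$

*Write $x_{k,n}$ for $x_n$, and put $\delta_n^2=\sum_m(\|x_n-y_n^m\|^2+\|x_n-z_n^m\|^2)$. Then $\Phi$ is convex and the following hold.*

(i) *$\lim_k\lim_nx_{k,n}=P_{\overline\Phi}x_1$ in norm.*

(ii) *For each $k$ there is a first index $n(k)$ with $\delta_{n(k)}\le1/k$. Suppose that, for each $m\ge1$, either $A_m+B_m$ is maximal monotone or both operators are subdifferentials of convex functions. Then $\Phi$ is closed and $x_{k,n(k)}\to P_\Phi x_1$ in norm.*

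*Proof.* Let

$$\Omega=\{(x,u):u^m\in A_mx,\ -u^m\in B_mx,\ 0\le m\le N\}.$$

By Lemma 2.1, $\Phi$ is the image of $\Omega$ under $(x,u)\mapsto x$. For an arbitrary point $w$, let $\varphi_w$ and $\delta(w)$ be formed like $\varphi_n$ and $\delta_n$, with $w$ in place of $w_n=(x_n,u_n)$. The function $\delta$ is continuous and vanishes exactly on $\Omega$.

The terms $\langle x,u^m\rangle$ cancel, so $\varphi_w$ is affine. It is nonnegative on $\Omega$ by monotonicity, and $\varphi_w(w)=-\delta(w)^2$. Hence $\Omega=\bigcap_w\{\varphi_w\ge0\}$ is closed and convex, and $\Phi$ is convex.

Since $\Omega\subset C_n$, the iteration is well defined. For all $(p,v)\in\Omega$,

$$\|x_n-x_1\|^2+\frac1k\sum_m\|u_n^m\|^2\le\|p-x_1\|^2+\frac1k\sum_m\|v^m\|^2. \tag{13}$$

Fix $k$. For $l\ge n$ one has $w_l\in C_n$, so

$$\|w_l-w_n\|_k^2\le\|w_l-w_1\|_k^2-\|w_n-w_1\|_k^2 .$$

Together with (13), this shows that $\{w_n\}$ converges in norm. The linear part of $\varphi_n$ has coefficients $-\sum_m(2x_n-y_n^m-z_n^m)$ and $z_n^m-y_n^m$. So there is a constant $M$, depending only on $k$ and $N$, with

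$$\delta_n^2\le\varphi_n(w_{n+1})-\varphi_n(w_n)\le M\delta_n\|w_{n+1}-w_n\|_k .$$

Thus $\delta_n\to0$, the index $n(k)$ exists, and $\bar x_k:=\lim_nx_{k,n}$ lies in $\Phi$. By (13), $\limsup_k\|\bar x_k-x_1\|\le d(x_1,\overline\Phi)$. Lemma 2.2 proves (i).

For (ii), fix $m$, and write $y,z,a,b$ for the vectors computed at step $n(k)$. By (13), $x_{k,n(k)}$ is bounded and $\|b\|=O(\sqrt k)$. Also $\|y-z\|\le2/k$ and $\|a+b\|\le2/k$. For every $v\in H$ it follows that

$$\theta_k(v):=\langle y-v,a\rangle+\langle z-v,b\rangle=\langle y-v,a+b\rangle+\langle z-y,b\rangle\to0 .$$

Let $\bar x$ be a weak cluster point of $\{x_{k,n(k)}\}$. Along the same subsequence, $y$ and $z$ converge weakly to $\bar x$.

Suppose that $A_m+B_m$ is maximal monotone, as it is for $m=0$. If $a'\in A_mv$ and $b'\in B_mv$, monotonicity gives

$$\langle y-v,a'\rangle+\langle z-v,b'\rangle\le\theta_k(v).$$

So $\langle\bar x-v,a'+b'\rangle\le0$, and maximality yields $0\in(A_m+B_m)\bar x$.

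Suppose instead that $A_m=\partial f$ and $B_m=\partial g$. Then $f(y)+g(z)\le f(v)+g(v)+\theta_k(v)$ for all $v$, so $\bar x$ minimizes $f+g$. A multiplier exists because $\Phi\ne\emptyset$. Hence the zeros of $A_m+B_m$ are exactly the minimizers of $f+g$.

In both cases the zero set is closed and contains $\bar x$. Therefore $\Phi$ is closed and $\bar x\in\Phi$. Now (13) and Lemma 2.2 complete the proof. □

By Theorem 3.2(ii), one limit gives the nearest minimizer of $f+g$ whenever a multiplier exists. We now show that every algorithm which solves these regular problems diverges on some other solvable problem.

**Theorem 3.3.** *Let $\dim H\ge3$ and $f=\iota_V$. Consider a splitting algorithm, possibly using function values. Assume that $X_n$ converges in probability to the minimizer of $f+g$ whenever $g$ is a convex function with bounded domain, the minimizer is unique, and a multiplier exists.*

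*Then there is a positive function $\omega^*$ with $\omega^*(0+)=0$ such that the following hold for every modulus $\omega$ that is not $O(\omega^*)$.*

(i) *There is a convex function $g$ with bounded domain such that $S$ is a nonempty compact segment, $\Delta=O(\omega)$, and $X_n$ converges almost surely to two different points along two fixed sequences of times.*

(ii) *If $\dim H=\infty$, there is a convex function $g$ with bounded domain such that $S=\{p\}$, $\Delta=O(\omega)$, and $\|X_n-p\|\to1$ almost surely along a fixed sequence of times.*

*Proof.* For (i), put $y_i=(-1)^iy_0$. For (ii), let $\{y_i\}_{i\ge1}$ be orthonormal in $Y$. We construct a function $\omega^*$ for each case; their maximum serves for both. Consider the nest

$$K_j=\overline{\operatorname{conv}}\{(y_i,-2^{-i}):i\ge j\}.$$

These sets are weakly compact. So $K_j$ is the convex hull of $(y_j,-2^{-j})$ and $K_{j+1}$. It follows that $(y_j,-2^{-j})$ is the unique point of $K_j$ with least coordinate $u$. Moreover, $K_\infty=[-y_0,y_0]\times\{0\}$ in case (i), and $K_\infty=\{(0,0)\}$ in case (ii).

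For a test function $G$, put

$$D=\{(y,u,t,r):\|y\|\le1,\ -1\le u\le0,\ G(y,u,r)\le t\le1\}, \tag{14}$$

$$g(y,t,r)=\min\{u:(y,u,t,r)\in D\},\qquad \min\emptyset=+\infty .$$

The set $D$ is nonempty, closed, convex and bounded. Hence $g$ is proper, convex and lower semicontinuous, and its domain is bounded.

We check that the oracle is local, with radius $2$. The value $g(a,b,\rho)$ depends only on the part of $D$ where $r=\rho$, so this query can be given the level $\rho$. Next, $Res^{\partial g}_\lambda(a,b,\rho)=(y,t,r)$, where $(y,u,t,r)$ is the unique minimizer over $D$ of

$$2\lambda u+\|y-a\|^2+(t-b)^2+(r-\rho)^2. \tag{15}$$

Give this answer the level $r$. Condition (O2) holds because local minimizers are global.

To verify (O1), suppose that $r=\tau\ne\rho$. Move $r$ toward $\rho$ by a small distance $s$, to a point $r'$, and put $t'=\max\{t,h_\tau(r')\}$. By (9), $(y,u,t',r')\in D$. Since $t\ge0$, (6) gives $t'-t=o(s)$. So (15) decreases by $2|\rho-\tau|s+o(s)$, which contradicts minimality.

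Fix $\tau$ so that Lemma 2.4 applies. A point $(y,u,0,r)$ lies in $D$ exactly when $r=\tau$ and $(y,u)\in K_{\sup J}$. If $J$ is finite and $j=\max J$, then $f+g$ therefore has the unique minimizer $p_j=(y_j,0,\tau)$, with value $-2^{-j}$. If $J$ is infinite, the minimum is $0$ and

$$S=\{(y,0,\tau):(y,0)\in K_\infty\}.$$

For every $j\in J$, the points of $D$ satisfy $c_j\,d((y,u),K_j)\le t$. Hence

$$g(y,t,r)\ge-2^{-j}-t/c_j. \tag{16}$$

When $j=\max J$, equality holds at $p_j$. Thus $(0,-1/c_j,0)\in\partial g(p_j)$, and this vector is normal to $V$. So every problem of finite type has a multiplier, and the algorithm converges to $p_j$ on it by assumption.

Let $\varepsilon_j$ and $n_j$ be given by Lemma 2.4, and put $\mu_j=2^{-j}\varepsilon_j^2$. Define

$$\omega^*(\mu)=2^{-j}\quad\text{for }\mu_{j+2}<\mu\le\mu_{j+1},\ j\ge0,$$

and $\omega^*(\mu)=1$ for $\mu>\mu_1$.

Let $\omega$ be a modulus that is not $O(\omega^*)$. Then $\omega(\mu_{j+1})\ge2^{-j}$ for infinitely many $j$, since otherwise monotonicity would give $\omega\le\omega^*$ near $0$. For each such $j\ge1$, both $j$ and $j+1$ belong to

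$$J:=\{j\ge1:\omega(\mu_j)\ge2^{-j}\}.$$

In particular, $J$ contains infinitely many integers of each parity. Let $g$ be built from $G_J$.

Let $i<j$ be consecutive elements of $J$, so that $c_j=\varepsilon_i$. Since $f=\iota_V$ and the minimum is $0$,

$$\Delta(\mu)=-\inf\Big\{g(y,t,r)+\frac{t^2}{2\mu}\Big\}.$$

For $\mu_j\le\mu\le\mu_i$, inequality (16) therefore gives

$$\Delta(\mu)\le2^{-j}+\frac{\mu}{2\varepsilon_i^2}=2^{-j}+\frac{2^{-i}\mu}{2\mu_i}\le\omega(\mu_j)+\frac{\mu\,\omega(\mu_i)}{2\mu_i}\le\frac32\,\omega(\mu).$$

The last step uses both monotonicity properties of a modulus. These intervals cover a right neighborhood of $0$, so $\Delta=O(\omega)$.

Finally, Lemma 2.4 gives $\|X_{n_j}-(y_j,0,\tau)\|\to0$ almost surely along $J$. In case (i), the even and odd elements of $J$ yield the two limits $(\pm y_0,0,\tau)$. In case (ii), the unique minimizer is $p=(0,0,\tau)$, and $\|X_{n_j}-p\|\to1$. □

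For example, the Douglas–Rachford shadow sequence satisfies the assumption of Theorem 3.3 in $\mathbb R^3$ [18, 22]. It therefore diverges on a solvable problem in $\mathbb R^3$ in which $g$ has bounded domain. The same conclusion applies to every modification of it that still solves the regular problems.

The next theorem identifies the a priori information that restores convergence.

**Theorem 3.4.** *Let $\dim H\ge3$, and let $\mathcal M$ be a nonempty family of moduli. Let $\mathcal P(\mathcal M)$ consist of the pairs $(f,g)$ of convex functions such that $f+g$ attains a finite minimum and $\Delta=O(\omega)$ for some $\omega\in\mathcal M$. The following are equivalent.*

(a) *$\mathcal M$ is dominated.*

(b) *There is one sequence $\{k_n\}$ such that $v_{k_n,n}\to P_Sx_1$ in norm for every pair in $\mathcal P(\mathcal M)$.*

(c) *Some splitting algorithm, possibly using function values, converges in probability to a possibly random minimizer for every pair in $\mathcal P(\mathcal M)$.*

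*If $\dim H=\infty$, they are also equivalent to the following.*

(d) *Some such algorithm converges in probability to the minimizer for every pair in $\mathcal P(\mathcal M)$ that has a unique minimizer.*

*Proof.* If $\omega^*$ dominates $\mathcal M$, choose $k_n\to\infty$ with $k_n\omega^*(1/n)\to0$. Lemma 2.3(b) gives (b). Clearly (b) implies (c), and (c) implies (d).

Every modulus satisfies $\omega(\mu)\ge\mu\,\omega(1)$. By (4), $\mathcal P(\mathcal M)$ therefore contains all pairs that have a multiplier. So an algorithm as in (c) or (d) satisfies the assumption of Theorem 3.3. Let $\omega^*$ be the function obtained there. If some $\omega\in\mathcal M$ were not $O(\omega^*)$, part (i) of that theorem would contradict (c). In infinite dimensions, part (ii) would contradict (d). Hence $\mathcal M$ is dominated. □

On these classes, adaptivity and randomization thus add nothing to solvability. Whatever any algorithm solves is also solved by regularization with parameters fixed in advance, and the limit is then the nearest minimizer.

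**Corollary 3.5.** *Let $\dim H\ge3$. Consider the pairs $(f,g)$ of convex functions such that $\operatorname{dom}g$ is bounded and $f+g$ attains a finite minimum.*

(i) *Two limits suffice to compute $P_Sx_1$, but no splitting algorithm converges in probability to a minimizer for all these pairs.*

(ii) *Let $\dim H=\infty$, and restrict the class to pairs with a unique minimizer. Then $\{v_{n,n}\}$ always converges weakly to the minimizer, but no splitting algorithm always converges to it in norm, even in probability.*

*Proof.* The positive assertions are parts (a) and (c) of Lemma 2.3. An algorithm contradicting either negative assertion would satisfy the assumption of Theorem 3.3. Since the family of all moduli is not dominated, some modulus is not $O(\omega^*)$, and that theorem gives a contradiction. □

Finally, let $VI(C,A)$ be the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Projection algorithms for this problem, such as the one in [12], use $P_C$. If $C$ is an intersection of closed convex sets and $A$ is strongly monotone and Lipschitz continuous, the projections onto the separate sets suffice [24]. For inverse-strongly monotone $A$ they do not, even when $A$ is constant.

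**Corollary 3.6.** *Let $\dim H\ge4$, let $V$ be a closed hyperplane through the origin, and let $A$ be a constant mapping whose value is a unit vector in $V$. Consider algorithms that know $A$ and $V$, and access a bounded closed convex set $D$ with $D\cap V\ne\emptyset$ only through $P_D$.*

*No such algorithm converges in probability to a point of $VI(D\cap V,A)$ for every $D$. If $\dim H=\infty$, this remains true when the solution is required to be unique.*

*Proof.* Choose coordinates $(y,u,t,r)$ on $H$ so that $V=\{t=0\}$ and $A$ is the unit vector in the direction of $u$. Use the nests from the proof of Theorem 3.3 and the sets $D$ from (14).

The projection $P_D(a,c,b,\rho)$ minimizes (15) over $D$, with $2\lambda u$ replaced by $(u-c)^2$. The verification of (O1) and (O2) is unchanged. The solutions of the variational inequality are the points of $D\cap V$ with least coordinate $u$. For a test function of finite type with $\max J=j$, the unique solution is $p_j=(y_j,-2^{-j},0,\tau)$.

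If the algorithm solves all these problems, Lemma 2.4, with $J$ the set of all positive integers, gives a set $D$ for which $\|X_{n_j}-p_j\|\to0$ almost surely. For both nests, $\{p_j\}$ does not converge in norm, so $X_n$ does not converge in probability. For the orthonormal nest, $D\cap V$ is a single point. □

## References

[1] A. Alotaibi, P.L. Combettes, N. Shahzad, Best approximation from the Kuhn–Tucker set of composite monotone inclusions, Numer. Funct. Anal. Optim. 36 (2015), 1513–1532.

[2] H. Attouch, Viscosity solutions of minimization problems, SIAM J. Optim. 6 (1996), 769–806.

[3] H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010), 1315–1344.

[4] A.B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, USSR Comput. Math. Math. Phys. 24 (1984), 181–182.

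[5] H.H. Bauschke, R.I. Boţ, W.L. Hare, W.M. Moursi, Attouch–Théra duality revisited: paramonotonicity and operator splitting, J. Approx. Theory 164 (2012), 1065–1084.

[6] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248–264.

[7] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[8] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994), 123–145.

[9] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022), 553–603.

[10] M.N. Bùi, P.L. Combettes, The Douglas–Rachford algorithm converges only weakly, SIAM J. Control Optim. 58 (2020), 1118–1120.

[11] M.N. Bùi, H. Luo, X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147 (2026).

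[12] S.Y. Cho, On the convergence of an optimization algorithm based on nonlinear operators, East Asian Math. J. 36 (2020), 571–581.

[13] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[14] J. Eckstein, B.F. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, Math. Program. 111 (2008), 173–199.

[15] E.M. Gold, Language identification in the limit, Information and Control 10 (1967), 447–474.

[16] A.C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, J. Amer. Math. Soc. 24 (2011), 81–124.

[17] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

[18] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964–979.

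[19] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[20] E.K. Ryu, Y. Liu, W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization, Comput. Optim. Appl. 74 (2019), 747–778.

[21] J.E. Spingarn, Partial inverse of a monotone operator, Appl. Math. Optim. 10 (1983), 247–265.

[22] B.F. Svaiter, On weak convergence of the Douglas–Rachford method, SIAM J. Control Optim. 49 (2011), 280–287.

[23] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[24] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 473–504.

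[25] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, Advances in Neural Information Processing Systems 37 (2024).
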